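\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rsum}{r_{\mathsf{sum}}}
\newcommand{\Rsum}{R_{\mathsf{sum}}}
\newcommand{\rav}{r_{\mathsf{av}}}
\newcommand{\Rav}{R_{\mathsf{av}}}
\newcommand{\cav}{c_{\mathsf{av}}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Last}{\mathsf{Last}}
\DeclareMathOperator{\lin}{\mathsf{in}}
\DeclareMathOperator{\lout}{\mathsf{out}}
\DeclareMathOperator{\poly}{poly}

\title{Robot Routing with Fixed Discounting:\\
Near-Linear-Time Approximation with\\ ETH-Tight Dependence on the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the robot routing problem of Dimitrova, Gavran, Majumdar, Prabhu and Soudjani, a robot walks on a directed graph $(V,E)$ and collects rewards that accumulate at the nodes and decay geometrically. For a fixed discounting factor below $1$, their algorithms approximate the optimal limit-average reward within $\epsilon$ in time exponential in $|V|$, or in time $|V|^{O(\log(1/\epsilon))}$.

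For discounting factors bounded by a constant below $1$, we give a deterministic $(1-\epsilon)$-approximation whose running time is $(1/\epsilon)^{O(\log\log(1/\epsilon))}\,|E|$, up to factors polynomial in $\log|V|$ and in the bit length of the individual numbers. Under the Exponential Time Hypothesis (ETH), the order of the exponent is optimal for every fixed rational discounting factor in $(0,1)$, even if all nodes generate the same rewards. In particular, ETH excludes a fully polynomial approximation scheme. We also show that, for fixed bounds on the reward rates and discounting factors, $B$ memory states suffice for additive error $O(1/B)$ on every graph. Finally, under ETH the two-player version needs the exponent $\Omega(\log(1/\epsilon))$ on $|V|$.
\end{abstract}

\section{Introduction}

A vehicle that serves recurring requests has to decide how soon to return to each location. If it returns early, few requests are waiting. If it returns late, many have been withdrawn. Dimitrova, Gavran, Majumdar, Prabhu and Soudjani~\cite{DGMPS} formalized this trade-off as the \emph{robot routing problem}. Each node of a directed graph produces a reward of expectation $\lambda$ per step, and an uncollected reward survives a step with probability $\gamma$. The robot moves along one edge per step and takes everything at the node it reaches.

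The main algorithmic result of~\cite{DGMPS} approximates the best limit-average reward for $\gamma<1$. It ignores visits that lie more than $K$ steps in the past, where $K$ is about $\ln(1/\epsilon)/\ln(1/\gamma)$ for an error of $\epsilon\lambda/(1-\gamma)$. The running time is polynomial in $|V|(K+1)^{|V|}$ or, by a remark in the same paper, in $|V|^{K+1}$. So the size of the graph either appears in the exponent or is raised to a power that grows with the accuracy.

We show that neither is necessary: time $K^{O(K)}$ per edge suffices, up to factors polynomial in $\log|V|$ and in the bit length of the numbers. This is an improvement when the graph is large compared with $K$. We also show that, for fixed $\gamma$ and under ETH, the factor $K^{O(K)}$ cannot be lowered to $K^{o(K)}$, even at the price of an arbitrary polynomial in $|V|$.

The lower bound is the harder part. When all nodes have the same parameters, any simple cycle with at least $K$ nodes is already nearly optimal. A hard instance therefore cannot spread a long computation along a long route. Our instances have only short simple cycles. The robot keeps a permutation in the order of its recent visits, and small differences in reward make it check that permutation over many rounds.

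\paragraph*{Related work}
Apart from~\cite{DGMPS}, the closest work is that of Fluschnik, Kellerhals and Renken~\cite{FKR} on \emph{locally rainbow walks}. These are $s$--$t$ walks in a colored graph in which no color recurs within $r$ steps. They give an $r^{O(r)}|E|$ algorithm based on representative families, and a matching ETH lower bound. The idea that a sliding window can preserve a permutation comes from their reduction. That reduction, however, needs many nodes of the same color. If every node is its own resource, as in robot routing, their problem is ordinary reachability.

Our algorithm is an application of color-coding~\cite{AYZ} with the hash functions of~\cite{FKS}. Taking the product of a graph with a small nondeterministic automaton follows Ben-Basat, Gabizon and Zehavi~\cite{BGZ}. We search the product with the negative-cycle algorithm of Haeupler, Jiang and Saranurak~\cite{HJS}. The crossings in our reduction are in the spirit of the exclusive-or gadgets for Hamiltonicity~\cite{GJT}.

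Rewards that depend on the time since the last visit occur in several other models. Recharging bandits~\cite{KI} have no graph constraint. They admit an approximation scheme, and exact planning for them is NP-hard~\cite{KM}. On graphs, PSPACE-hardness is known for revisit deadlines~\cite{HO} and for more general payoff functions~\cite{KKMR}. These hardness results do not concern a single fixed geometric decay.

\paragraph*{Contributions}
All results assume discounting factors strictly below $1$.
\begin{itemize}
\item We compute $(1-\epsilon)$-approximate paths for the finite horizon (Theorem~\ref{thm:finite}) and the infinite horizon (Theorem~\ref{thm:approx}). For fixed $K$, the latter takes time nearly linear in $|E|$. The guarantee is multiplicative, and $\lambda$ and $\gamma$ may depend on the node.
\item For every fixed rational $\gamma\in(0,1)$, we show under ETH that the infinite-horizon value cannot be approximated in time $(1/\epsilon)^{o(\log\log(1/\epsilon))}|V|^{O(1)}$, even with node-invariant parameters (Theorem~\ref{thm:hard}). The NP-hardness theorem of~\cite{DGMPS} for this horizon requires $\gamma<1/|V|$.
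\item For node-invariant parameters, $B$ memory states lose at most $2\lambda\gamma/((1-\gamma)^2B)$ (Theorem~\ref{thm:memory}). The bound stated in~\cite{DGMPS} is $\frac{\lambda}{1-\gamma}\gamma^{\lfloor\ln B/\ln|V|\rfloor-1}$, which is trivial for $B<|V|^2$.
\item For two-player robot routing with fixed $\gamma$, we show under ETH that the exponent in $|V|^{O(K)}$ has the optimal order (Theorem~\ref{thm:game}).
\end{itemize}

\section{Problem Formulation}

\paragraph*{Preliminaries and notation}
We follow the notation of~\cite{DGMPS}. Let $G=(V,E)$ be a finite directed graph in which every node has an outgoing edge, and let $v_0\in V$ be the initial node. A path $\pi=\pi[0],\pi[1],\ldots$ may repeat nodes unless it is called simple, and the same holds for cycles. A \emph{lasso} is a finite path followed by a cycle that is repeated forever. We write $\Z[m,n]=\{m,\ldots,n\}$, and $\Z_p$ for the residues modulo $p$.

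If $j<t$ is the latest time with $\pi[j]=v$, then $\Last_\pi(t,v)=t-j$. If there is no such time, then $\Last_\pi(t,v)=t+1$. We call $g_t=\Last_\pi(t,\pi[t])$ the \emph{gap} at time $t$.

\paragraph*{Reward and cost functions}
Each node has a rational rate $\lambda(v)\ge0$ and a rational discounting factor $\gamma(v)\in(0,1)$. Let $\gmax=\max_v\gamma(v)$. A visit to $v$ with gap $j$ has expected reward
\[
f_v(j)=\lambda(v)\sum_{i=0}^{j-1}\gamma(v)^i
=\lambda(v)\frac{1-\gamma(v)^j}{1-\gamma(v)}.
\]
The rewards of a path are
\[
\rsum^{(N)}(\pi)=\sum_{t=0}^N f_{\pi[t]}(g_t),
\qquad
\rav(\pi)=\liminf_{N\to\infty}\frac{\rsum^{(N)}(\pi)}{N+1}.
\]
Their suprema over the paths from $v_0$ are $\Rsum^{(N)}(v_0)$ and $\Rav(v_0)$. Changing a finite prefix affects at most $|V|$ later gaps, so it does not change $\rav$.

If $\lambda$ and $\gamma$ are node-invariant, the \emph{cost} at time $t$ is $\gamma^{g_t}$, and
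\begin{equation}\label{eq:cost}
\rav(\pi)=\frac{\lambda}{1-\gamma}\bigl(1-\cav(\pi)\bigr),
\quad\text{where}\quad
\cav(\pi)=\limsup_{N\to\infty}\frac1{N+1}\sum_{t=0}^N\gamma^{g_t}.
\end{equation}

\paragraph*{Problem statements}
For a rational $\epsilon\in(0,1)$, a \emph{$(1-\epsilon)$-approximation} of a value $R$ is a number in $[(1-\epsilon)R,R]$. A path from $v_0$ is \emph{$(1-\epsilon)$-approximate} if its reward is such a number for the optimal value. Since $\Rav(v_0)\le\max_v\lambda(v)/(1-\gamma(v))$, this implies the additive guarantee considered in~\cite{DGMPS}, after rescaling $\epsilon$.

Throughout, $b$ bounds the bit length of each of the numbers $\lambda(v),\gamma(v),\epsilon$, and
\[
K=\max\bigl\{2,\ \lceil\ln(2/\epsilon)/\ln(1/\gmax)\rceil\bigr\}.
\]
Then $\gamma(v)^K\le\epsilon/2$, and hence
\begin{equation}\label{eq:trunc}
f_v(\min\{j,K\})\ge(1-\epsilon/2)f_v(j)\qquad\text{for all }v\text{ and }j.
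\end{equation}
All algorithms are deterministic. ETH states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

\section{Finite Horizon Rewards: Approximating $\Rsum^{(N)}(v)$}

We start with the finite horizon, where the construction behind both of our algorithms is easiest to use.

\begin{theorem}\label{thm:finite}
If $\gmax<1$, a $(1-\epsilon)$-approximate path for horizon $N\ge1$ can be computed in time $K^{O(K)}N|E|\poly(\log|V|,\log N,b)$. A $(1-\epsilon)$-approximation of $\Rsum^{(N)}(v_0)$ can also be computed in time $K^{O(K)}|V|^3\poly(\log|V|,\log N,b)$.
\end{theorem}

We store hash values of the recently visited nodes in place of their names. A collision can only make a gap look shorter, so it never inflates a reward. We may therefore let the optimization itself choose the hash functions, and choose new ones every $K$ steps. The required family is that of Fredman, Koml\'os and Szemer\'edi~\cite{FKS}; the appendix recalls the proof.

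\begin{lemma}\label{lem:hash}
Let $V=\Z[0,|V|-1]$. In time $\poly(K,\log|V|)$ one can construct a family $\mathcal H$ of functions $V\to\Z[0,4K^2-1]$, each computable within the same bound, such that every set of at most $2K$ nodes is mapped injectively by some member of $\mathcal H$.
\end{lemma}

\paragraph*{Hashed weighted graph}
Let $\Sigma=\Z[0,4K^2-1]\cup\{\bot\}$, and write $\langle\rangle$ for the empty word. The graph $\widehat G$ is defined as follows.
\begin{itemize}
\item Its nodes are the tuples $(v,h,h',x,y)$ with $v\in V$, $h,h'\in\mathcal H$, $x\in\Sigma^{K+i}$ and $y\in\Sigma^i$ for some $0\le i<K$. Nodes with $x=\bot^K$ and $y=\langle\rangle$ are \emph{initial}.
\item For each $(v,v')\in E$, the node $(v,h,h',x,y)$ has edges to
\[
\begin{cases}
(v',h,h',x\,h(v),y\,h'(v))&\text{if }|y|<K-1,\\
(v',h',h'',y\,h'(v),\langle\rangle)\ \text{ for all }h''\in\mathcal H&\text{if }|y|=K-1.
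\end{cases}
\]
\item The weight of $(v,h,h',x,y)$ is $f_v(j)$, where $j\in\Z[1,K]$ is least such that the $j$-th letter from the end of $x$ is $h(v)$ or $\bot$. If there is no such letter, then $j=K$.
\end{itemize}
This graph has $K^{O(K)}|V|\poly(\log|V|)$ nodes and $K^{O(K)}|E|\poly(\log|V|)$ edges. Taking first components projects its paths to paths of $G$.

\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item If a path of $\widehat G$ projects to $\pi$, then its weight at time $t$ is at most $f_{\pi[t]}(g_t)$ for all $t\ge2K$. If it starts at an initial node, this holds for all $t$.
\item Every path $\pi$ of $G$ is the projection of a path from an initial node whose weight at each time $t$ is $f_{\pi[t]}(\min\{g_t,K\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\pi[t],h,h',x,y)$ be the node at time $t$. Once two edges of the second kind have been used, the word $x$ ends with
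\[
h(\pi[t-K])\cdots h(\pi[t-1]).
\]
This is the case for $t\ge2K$. On a path from an initial node it holds for all $t$, if letters with negative time index are read as $\bot$. The index $j$ that defines the weight is thus at most $\min\{g_t,K\}$. Since $f_v$ is nondecreasing, the first claim follows.

For the second claim, cut $\pi$ into blocks of $K$ positions, numbered from $0$. Choose $h_m\in\mathcal H$ injective on the nodes of blocks $m-1$ and $m$, treating missing blocks as empty. Use the pair $(h_m,h_{m+1})$ during block $m$. The current function is then injective on the current node together with its $K$ predecessors, so $j=\min\{g_t,K\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Discard the nodes at distance more than $N$ from $v_0$, and let $\Lambda$ be the largest remaining rate. Then $\Rsum^{(N)}(v_0)\ge\Lambda$, and the case $\Lambda=0$ is trivial. Round the weights of $\widehat G$ down to multiples of $\epsilon\Lambda/(2(N+1))$. In this unit they are integers of size at most $2K(N+1)/\epsilon$, and a path with $N$ edges loses at most $\epsilon\Lambda/2$.

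Consider a heaviest path with $N$ edges from an initial node over $v_0$. By Lemma~\ref{lem:lift} and~\eqref{eq:trunc}, its weight is at least $(1-\epsilon)\Rsum^{(N)}(v_0)$ and at most the reward of its projection. Dynamic programming finds it within the first time bound. Repeated squaring of the $(\max,+)$ adjacency matrix finds its weight within the second.
\end{proof}

\section{Infinite Horizon Rewards: Approximating $\Rav(v)$}

\subsection{Hardness of Approximate $\Rav(v)$ Value Computation}

In this subsection $\lambda=1$, and $\gamma\in(0,1)$ is a fixed rational number shared by all nodes. We work with costs, and asymptotic notation may depend on $\gamma$.

\paragraph*{Graded graphs and crossings}
We first develop a way of making two routes mutually exclusive. A \emph{graded graph} is a directed graph $D$ with integer labels $\lin(x)\ge\lout(x)$ on its vertices such that
\begin{equation}\label{eq:grade}
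\lin(y)=\lout(x)+1\qquad\text{for every edge }(x,y).
\end{equation}
The \emph{drop} of $x$ is $\lin(x)-\lout(x)$. A vertex with positive drop is \emph{mandatory}. For any other vertex, the common value of the labels is its \emph{level}. The graph also comes with disjoint pairs of vertices, called \emph{crossings}. Each consists of two non-mandatory vertices of equal level.

The routing graph $G(D)$ has nodes $x^-,x^+$ and an \emph{inner} edge $(x^-,x^+)$ for each vertex $x$. It has an \emph{outer} edge $(x^+,y^-)$ for each edge $(x,y)$. For each crossing $\{x,y\}$ we identify
\[
x^-=y^+\quad\text{and}\quad x^+=y^-.
\]
The two routes thus pass through the same two nodes in opposite directions. Let $L$ be twice the sum of all drops.

We call $D$ \emph{padded} if the following hold, where $L_0=L-2P$.
\begin{itemize}
\item There is a path $w_1,\ldots,w_P,z_0$, each of whose edges is the only edge leaving its tail and the only edge entering its head. The $w_i$ are non-mandatory and lie in no crossing, and $z_0$ has drop at least $P$.
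\item All labels lie in $[0,L/2]$, and
\begin{equation}\label{eq:pad}
L_0\ge2,\qquad 2P(1-\gamma)\ge4L_0,\qquad\gamma^{-2P}\ge28L.
\end{equation}
\end{itemize}
The $2P$ nodes $w_i^\pm$ form the \emph{padding}.

\begin{lemma}\label{lem:cycles}
Let $D$ be padded. Then the following hold in $G(D)$.
\begin{enumerate}
\item Simple cycles have length at most $L$, and at most $L_0$ if they avoid the padding.
\item The simple cycles of length $L$ are exactly the images of the simple cycles of $D$ that contain every mandatory vertex and at most one vertex of each crossing.
\item Simple paths have fewer than $3L$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\{x^-,x^+\}$ a \emph{cell} and give it the labels of $x$. This is consistent for crossings. The outer edges cut a simple path or cycle into \emph{stays}, each consisting of one or two nodes of a cell. A stay in a mandatory cell that lies between two outer edges uses both nodes, so there is at most one such stay per cell.

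A simple cycle without outer edges has length $2\le L_0$. If a simple cycle has $m\ge1$ outer edges, summing~\eqref{eq:grade} over them shows that $m$ is the total drop of the mandatory cells it visits. Its length is therefore at most $2m\le L$. If it avoids the padding, it also avoids the cell of $z_0$, and $2m\le L-2P$.

The length is $L$ exactly when all mandatory cells are visited and every stay has two nodes. A stay $x^-,x^+$ is entered through an edge of $D$ into $x$ and left through an edge of $D$ out of $x$. The cycle is thus the image of a cycle of $D$. Such an image is simple exactly when no cell is used twice. This proves the second claim.

For a simple path with $m\ge1$ outer edges, the same sum expresses $m$ as a difference of two labels plus the drops of the interior stays. Hence $m\le L$, and the path has at most $2L+2<3L$ nodes.
\end{proof}

Let $v_0=z_0^-$, and cut an infinite path from $v_0$ after each visit to $w_P^+$. The finite pieces are \emph{rounds}. A round consists of a \emph{body}, which avoids the padding, followed by the whole padding. Its length $T$ is its number of positions, and its \emph{size} is $\omega=\max\{1,T/L\}$. A round is \emph{full} if it repeats no node and has length $L$. In every round after the first, each padding node has gap $T$.

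\begin{lemma}\label{lem:rounds}
Let $D$ be padded. After the first round, every round that is not full costs at least $(L+3L_0)\gamma^L\omega$. A path with only finitely many rounds has $\cav\ge9\gamma^L$.
\end{lemma}

\begin{proof}
If the round repeats no node, then $T\le L-1$ and $\omega=1$. By~\eqref{eq:pad}, its padding alone costs at least
\[
2P\gamma^{L-1}\ge\bigl(2P+2P(1-\gamma)\bigr)\gamma^L\ge(L+3L_0)\gamma^L.
\]

Next, consider a stretch of the path that avoids the padding and repeats a node. A closest pair of equal nodes in it encloses a simple cycle, so the stretch contains a gap of at most $L_0$. By Lemma~\ref{lem:cycles}, every stretch of $3L$ positions repeats a node. Hence a body of $m$ positions that repeats a node contains at least $j=\max\{1,\lfloor m/(3L)\rfloor\}$ such gaps. The round then has $T\le3L(j+1)+L\le7Lj$, and it costs at least
\[
j\gamma^{L_0}\ge28jL\gamma^L\ge4L\gamma^L\omega\ge(L+3L_0)\gamma^L\omega.
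\]
A path with finitely many rounds eventually avoids the padding. The same argument gives $\cav\ge\gamma^{L_0}/(3L)\ge9\gamma^L$.
\end{proof}

\paragraph*{The reduction}
Let $F$ and $H$ be simple undirected graphs on $U=\Z[0,k-1]$. An \emph{embedding} is a bijection $\rho:U\to U$ that maps edges of $F$ to edges of $H$. Cygan et al.~\cite[Theorem~3 and the discussion after it]{CFGKMPS} proved that, unless ETH fails, the existence of an embedding cannot be decided in time $2^{o(k\log k)}$.

A bijection $\rho$ is an embedding if and only if every $(x_0,x_1,x_2,x_3)\in U^4$ passes at least one of four tests:
\[
\begin{array}{ll}
\text{test 0: }\ \rho(x_0)\ne x_1,\qquad&
\text{test 1: }\ x_1=x_2\text{ or }x_1x_2\in E(H),\\[2pt]
\text{test 2: }\ \rho(x_3)\ne x_2,&
\text{test 3: }\ x_3x_0\notin E(F).
\end{array}
\]
Test $c$ reads only $x_c$ and $x_{c+1}$, with indices modulo $4$.

Four counters will enumerate the tuples. Their moduli $p_0,\ldots,p_3$ are the pairwise coprime numbers $6k+1$, $6k+2$, $6k+3$, $6k+5$. Put $M=p_0p_1p_2p_3$. For a residue $u\in\Z[0,p_c-1]$ let $\varphi(u)=\min\{\lfloor u/5\rfloor,k-1\}$. We say that $u$ \emph{admits} $x$ if $\varphi(u')=x$ for one of the residues $u'=u-2,\ldots,u+2$ modulo $p_c$. The residue $5x+2$ admits only $x$.

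Let $q=20k$ and $\ell=2q+12$. Divide the levels $1,\ldots,\ell$ into a \emph{left band} of $q$ levels, a \emph{middle band} of $12$ levels and a \emph{right band} of $q$ levels, in this order. A \emph{track} is a path of new vertices, one on each level of the bands that it spans. The graph $D$ has \emph{junctions} $z_0,\ldots,z_5$ and the following parts.
\begin{itemize}
\item \emph{Counters.} For $c\in\Z[0,3]$ and $u\in\Z_{p_c}$, a track over all three bands leads from $z_c$ to $z_{c+1}$. It is \emph{lane $u$ of counter $c$}.
\item \emph{Tests.} For $c\in\Z_4$, $s\in\Z_3$ and $x\in U$, a track $\mathsf{Left}(c,s,x)$ over the left band is entered from $z_4$, and a track $\mathsf{Right}(c,s,x)$ over the right band leads to $z_5$. For $x,y\in U$, a track $\mathsf{Bridge}(c,s,x,y)$ over the middle band leads from the end of $\mathsf{Left}(c,s,x)$ to the start of $\mathsf{Right}(c,s,y)$. For $c\in\{1,3\}$ this bridge is present only if $(x_c,x_{c+1})=(x,y)$ passes test $c$.
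\item \emph{Permutation.} There are vertices $\mathsf{row}_i$ and $\mathsf{col}_a$ for $i,a\in U$. For $s\in\Z_3$, a track $\mathsf{Link}(s,i,a)$ over the middle band leads from $\mathsf{row}_i$ to $\mathsf{col}_a$. There are edges from $z_5$ to every row, and from every column to every row.
\item \emph{Padding.} There is a path $w_1,\ldots,w_P,z_0$, and an edge from every column to $w_1$.
\end{itemize}
Rows have level $q$, and $w_i$ has level $q-1+i$. The mandatory vertices have these labels:
\[
\begin{array}{c|cccc}
&z_0&z_1,\ldots,z_4&z_5&\mathsf{col}_a\\\hline
\lin&q+P&\ell+1&\ell+1&q+13\\
\lout&0&0&q-1&q-1
\end{array}
\]
Then~\eqref{eq:grade} holds, and $L=2P+L_0$ with $L_0=2(5\ell+6+14k)$. We set $P=\lceil2L_0/(1-\gamma)\rceil$.

Two tracks \emph{cross} if some crossing has a vertex in each. We create exactly one crossing for each of the following pairs, and no others.
\begin{itemize}
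\item[(X1)] Distinct lanes $u,u'$ of the same counter cross in the left band, unless $u-u'=\pm1$.
\item[(X2)] $\mathsf{Left}(c,s,x)$ crosses every lane of counter $c$ that does not admit $x$. Likewise, $\mathsf{Right}(c,s,y)$ crosses every lane of counter $c+1$ (modulo $4$) that does not admit $y$.
\item[(X3)] $\mathsf{Bridge}(0,s,i,a)$ and $\mathsf{Bridge}(2,s,a,i)$ cross $\mathsf{Link}(s',i,a)$, for all $s,s'\in\Z_3$.
\end{itemize}
For $k\ge2$, a track needs at most $10k$ crossings in the left band, at most $10k$ in the right band, and at most $6$ in the middle band. Each band has twice that many levels. So we can place the crossings greedily, each on a level that is still free on both of its tracks.

The graph $G(D)$ is strongly connected, has $O(k^2)$ nodes, and can be built in polynomial time. Put $\eta=\gamma^{2L-1}+\gamma^{2L+1}$. Since $P$, $L$ and $\ell$ are $\Theta(k)$ and $M=O(k^4)$, all sufficiently large $k$ satisfy
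\begin{equation}\label{eq:large}
\gamma^{-2P}\ge28ML,\qquad
(1-\gamma)^2\gamma^L\ge8\eta+3\gamma^{2L},\qquad
2\ell\gamma^{2L}\ge\eta+\gamma^{2L}.
\end{equation}
We assume this from now on. In particular, $D$ is padded.

By Lemma~\ref{lem:cycles}, a full round uses one lane $u_c$ of each counter, then a left track, a bridge and a right track, then $k$ blocks of the form row, link, column, and finally the padding. No two of its tracks cross. Its blocks contain every row and every column once, so they define a bijection $\rho$.

\begin{lemma}\label{lem:test}
If a full round has bijection $\rho$ and lanes $u_c=5x_c+2$ for a tuple $(x_0,\ldots,x_3)\in U^4$, then this tuple passes a test for $\rho$.
\end{lemma}

\begin{proof}
Let $\mathsf{Bridge}(c,s,x,y)$ be the bridge of the round. By (X2), $x=x_c$ and $y=x_{c+1}$. If $c\in\{1,3\}$, test $c$ is passed because the bridge exists. If $c=0$, then (X3) excludes every link from $\mathsf{row}_{x_0}$ to $\mathsf{col}_{x_1}$. If $c=2$, it excludes every link from $\mathsf{row}_{x_3}$ to $\mathsf{col}_{x_2}$.
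\end{proof}

The \emph{backbone} consists of the $\beta=2(6+2k+P)$ nodes that come from junctions, rows, columns and padding. Define
\[
\theta=(\beta\gamma^L+4\eta)/L.
\]
Since $\beta+8\le L$ and $\eta\le2\gamma^L$, we have $\theta\le\gamma^L$.

\begin{lemma}\label{lem:yes}
If there is an embedding, some path from $v_0$ has $\cav\le\theta+\gamma^{2L+2P}$.
\end{lemma}

\begin{proof}
Let $\rho$ be an embedding. In round $t$, put $s=t\bmod3$, use the lanes $u_c=t\bmod p_c$, and let $x_c=\varphi(u_c)$. Choose a test $c$ that this tuple passes, and go through $\mathsf{Bridge}(c,s,x_c,x_{c+1})$. Then use $\mathsf{Link}(s,i,\rho(i))$ for $i=0,\ldots,k-1$, in this order.

Consider three consecutive rounds. They use no track twice. They use no pair of type (X2), by the definition of admitting. They use no pair of type (X3), because the links that are used agree with $\rho$, while the bridges used for tests $0$ and $2$ disagree with it. The only pairs of type (X1) are formed by the lanes of the first and the third round, one pair per counter.

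So every round is full. From the fourth round on, each backbone node has gap $L$. In each counter, the two nodes shared with the lane used two rounds earlier are met on the same level in reverse order. Their gaps are $2L-1$ and $2L+1$. Every other node of the round lies in the body and was not visited in the preceding two rounds, so its gap is at least $3L-L_0=2L+2P$. The round therefore costs at most $\beta\gamma^L+4\eta+L\gamma^{2L+2P}$.
\end{proof}

\begin{lemma}\label{lem:no}
If there is no embedding, every infinite path from $v_0$ has $\cav\ge\theta+\gamma^{2L}/(ML)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rounds} we may assume that there are infinitely many rounds. The \emph{surplus} of a round is its cost minus $\theta$ times its length. We ignore the first two rounds.

Consider a full round whose predecessor is full. In both rounds the backbone occupies the same set of positions, counted from the start of the round. Hence the $\beta$ backbone gaps have mean $L$. By convexity, every integer $g$ satisfies
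\[
\gamma^g\ge\gamma^L-(1-\gamma)\gamma^L(g-L),
\]
with slack at least $(1-\gamma)^2\gamma^{L-1}$ if $g<L$. The backbone thus costs at least $\beta\gamma^L$, and at least $(1-\gamma)^2\gamma^L$ more unless all its gaps equal $L$. Moreover, if some counter does not change by $\pm1$, its two lanes coincide or cross. Then a node outside the backbone has gap at most $L$, which costs at least $\gamma^L$.

Call a round \emph{smooth} if it and its predecessor are full, all its backbone gaps equal $L$, and every counter changes by $\pm1$. A smooth round has the same bijection as its predecessor.

Now consider a smooth round whose predecessor is smooth. If a counter moves in the same direction in both, its lane crosses the lane used two rounds earlier and costs at least $\eta$. If it reverses direction, it returns to that earlier lane. Then all $2\ell$ nodes of the lane have gap at most $2L$, and by~\eqref{eq:large} the lane costs at least $\eta+\gamma^{2L}$.

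Together with Lemma~\ref{lem:rounds} and $\theta\le\gamma^L$, these estimates give the following bounds. For type (b) we count only the padding, which costs $2P\gamma^L$.
\begin{center}
\begin{tabular}{cll}
type&round&surplus at least\\\hline
(a)&not full&$3L_0\gamma^L\omega$\\
(b)&full, predecessor not full&$-L_0\gamma^L$\\
(c)&full, predecessor full, not smooth&$(1-\gamma)^2\gamma^L-4\eta$\\
(d)&smooth, predecessor not smooth&$-4\eta$\\
(e)&smooth, predecessor smooth, some counter reverses&$\gamma^{2L}$\\
(f)&smooth, predecessor smooth, no counter reverses&$0$
\end{tabular}
\end{center}

A round of type (b) follows one of type (a), and a round of type (d) follows one of type (b) or (c). Apart from at most two initial rounds, the rounds of types (a)--(e) therefore split into groups of consecutive rounds with the patterns a, ab, abd, c, cd and e. Full rounds have size $1$. By the second inequality of~\eqref{eq:large}, the surplus of each group is at least $\gamma^{2L}$ times its total size.

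There are no $M$ consecutive rounds of type (f). Indeed, in such a sequence the bijection is constant, and each counter moves in a constant direction. By the Chinese remainder theorem, every combination of four lanes occurs. Lemma~\ref{lem:test} would then show that the bijection is an embedding.

Take a prefix of $n$ positions that ends with a round, and let $\Omega$ be the total size of its rounds of types (a)--(e). The previous paragraph gives $n/L\le M\Omega+O(1)$, where the constant may depend on the instance and the path but not on $n$. So the prefix costs at least
\[
\theta n+\gamma^{2L}\Omega-O(1)\ \ge\ \Bigl(\theta+\frac{\gamma^{2L}}{ML}\Bigr)n-O(1).
\]
There are arbitrarily long such prefixes, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix a rational $\gamma\in(0,1)$. Unless ETH fails, no algorithm computes a $(1-\epsilon)$-approximation of $\Rav(v_0)$ in time
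\[
(1/\epsilon)^{o(\log\log(1/\epsilon))}\,|V|^{O(1)},
\]
even on strongly connected graphs with $\lambda(v)=1$ and $\gamma(v)=\gamma$ for all $v$.
\end{theorem}

\begin{proof}
Put $\delta=\gamma^{2L+2P}$ and $\epsilon=\gamma^{3L}<\delta$. By~\eqref{eq:large} we have $\gamma^{2L}/(ML)\ge2\delta$. By~\eqref{eq:cost} and Lemmas~\ref{lem:yes} and~\ref{lem:no}, the number $(1-\gamma)\Rav(v_0)$ is at least $1-\theta-\delta$ if there is an embedding, and at most $1-\theta-2\delta$ otherwise. This number is at most $1$, so a $(1-\epsilon)$-approximation separates the two cases. As $\log(1/\epsilon)=\Theta(k)$ and $|V|=O(k^2)$, the assumed algorithm would decide the embedding problem in time $2^{o(k\log k)}$.
\end{proof}

\noindent\emph{Remark.}
The same bound applies to algorithms that explicitly output a $(1-\epsilon)$-approximate lasso, because the reward of a lasso can be evaluated in time polynomial in its length.

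\subsection{Approximating $\Rav(v)$ in Near-Linear Time}

We return to node-dependent parameters. Delete every node that does not lie on a cycle reachable from $v_0$, and build $\widehat G$ for the remaining graph. Let $\mu$ be the largest mean weight of a cycle of $\widehat G$.

\begin{lemma}\label{lem:mean}
We have $\mu\ge(1-\epsilon/2)\Rav(v_0)$. Every cycle of $\widehat G$ yields a lasso from $v_0$ in $G$ whose reward is at least the mean weight of the cycle.
\end{lemma}

\begin{proof}
Every infinite path $\pi$ from $v_0$ has a suffix in the remaining graph, and this suffix has the same limit-average reward. By Lemma~\ref{lem:lift} and~\eqref{eq:trunc}, the suffix lifts to a path of $\widehat G$ whose lower limit-average weight is at least $(1-\epsilon/2)\rav(\pi)$. Each prefix of the lift decomposes into cycles and a simple path, so this limit is at most $\mu$.

Conversely, project a cycle of $\widehat G$ to $G$, reach it from $v_0$ by a shortest path, and repeat it forever. The first part of Lemma~\ref{lem:lift} bounds the reward from below.
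\end{proof}

We use the following result~\cite[Theorem~1.1]{HJS}. Given a directed graph with $n$ nodes, $m$ edges and integer edge weights in $[-W,W]$, a deterministic algorithm either computes all distances from a given source or outputs a negative cycle, in time $O(m\log^8n\log(nW))$.

\begin{theorem}\label{thm:approx}
If $\gmax<1$, a $(1-\epsilon)$-approximate lasso and a $(1-\epsilon)$-approximation of $\Rav(v_0)$ can be computed deterministically in time
\[
K^{O(K)}\,|E|\,\poly(\log|V|,b).
\]
If $\gmax$ is bounded by a constant below $1$, then $K^{O(K)}=(1/\epsilon)^{O(\log\log(1/\epsilon))}$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
The deletion above takes linear time by a computation of strongly connected components. Let $\Lambda$ be the largest remaining rate. If $\Lambda=0$, every lasso is optimal. Otherwise, a simple cycle through a node of rate $\Lambda$ shows that $\Rav(v_0)\ge\Lambda/|V|$.

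Put $\Delta=\epsilon\Lambda/(4|V|)$ and replace each weight $w$ of $\widehat G$ by the integer $w'=\lfloor w/\Delta\rfloor\in[0,4K|V|/\epsilon]$. For an integer $a$, give every edge the weight $a-w'$, where $w'$ belongs to its tail. The negative cycles are then exactly those whose mean $w'$-weight exceeds $a$. After adding a source with edges to all nodes, the algorithm of~\cite{HJS} finds such a cycle whenever one exists.

Binary search yields the largest integer $a\ge-1$ for which there is such a cycle, together with the cycle. Maximality gives $a+1\ge\mu/\Delta-1$. By Lemma~\ref{lem:mean}, the resulting lasso $\pi$ satisfies
\[
\rav(\pi)\ \ge\ \Delta a\ \ge\ \mu-2\Delta\ \ge\ (1-\epsilon)\Rav(v_0).
\]
We output $\pi$ and $\Delta a$. The search makes $O(\log(K|V|/\epsilon))$ calls on a graph with $K^{O(K)}|E|\poly(\log|V|)$ edges, which gives the time bound.
\end{proof}

\subsection{Approximation with Memory Independent of the Graph}

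As in~\cite{DGMPS}, a strategy with $B$ memory states chooses its next node and its next memory state as functions of the current node and the current memory state. We bound its loss by a variant of the usual cycle decomposition for mean payoffs, in which only long cycles are removed. Put
\[
\alpha(v)=\frac{\lambda(v)}{1-\gamma(v)},\qquad
S=\frac{\gmax}{1-\gmax}\,\max_v\alpha(v).
\]

\begin{theorem}\label{thm:memory}
If $\gmax<1$, then for every integer $B\ge1$ some strategy with $B$ memory states has limit-average reward at least $\Rav(v_0)-2S/B$. For node-invariant parameters, the loss is at most $2\lambda\gamma/((1-\gamma)^2B)$.
\end{theorem}

\begin{proof}
For a finite word $w$ over $V$, let $\nu(w)$ be its total reward when the first occurrence of each node $v$ is paid $\alpha(v)$, and later occurrences are paid according to their gaps. In a concatenation $xy$, only first occurrences within $y$ can be paid less than they are in $y$ alone. The one at the $j$-th position of $y$ loses at most $\gmax^{\,j}\max_v\alpha(v)$. Hence
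\begin{equation}\label{eq:concat}
\nu(x)+\nu(y)-S\le\nu(xy)\le\nu(x)+\nu(y).
\end{equation}
For the same reason, the true reward of a finite path $w$ lies between $\nu(w)-S$ and $\nu(w)$.

Let the word $y$ list the $m$ positions of a cycle, and let $\bar r(y)$ be the limit-average reward of repeating it. Applying~\eqref{eq:concat} to powers of $y$ gives $m\,\bar r(y)\ge\nu(y)-S$. Therefore
\begin{equation}\label{eq:remove}
\nu(xyz)\le\nu(x)+\nu(y)+\nu(z)\le\nu(xz)+m\,\bar r(y)+2S.
\end{equation}
Let $R_B$ be the maximum of $\bar r(y)$ over the finitely many cycles reachable from $v_0$ in which no node occurs more than $B$ times.

Take any finite path $w$ from $v_0$. As long as there are positions $i,j$ with $w[i]=w[j]$ and $j-i\ge B$, choose them with $j-i$ minimal and delete $y=w[i]\cdots w[j-1]$. What remains is again a path from $v_0$. By minimality, equal nodes in $y$ are fewer than $B$ positions apart, so no node occurs more than $B$ times in $y$. By~\eqref{eq:remove}, the deletion lowers $\nu$ by at most $R_B+2S/B$ per deleted position. At most $B|V|$ positions remain at the end. Letting the length of $w$ grow gives $\Rav(v_0)\le R_B+2S/B$.

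It remains to follow a cycle $y$ that attains $R_B$. The memory records which occurrence of the current node in $y$ is being visited. This determines both the next node and the next memory state. Before reaching a node of $y$, the strategy follows a shortest path to $y$ and stays in memory state $1$.
\end{proof}

\section{Generalizations of the Model}

We examine the two extensions proposed in~\cite{DGMPS}.

\smallskip\noindent\textbf{Summable decay profiles.}
Let $f_v(j)=\lambda(v)\sum_{i<j}\Gamma_v(i)$, where $\Gamma_v$ is a decreasing summable sequence with $\Gamma_v(0)=1$. Suppose we are given $K\ge2$ with
\[
\sum_{i\ge K}\Gamma_v(i)\le\frac\epsilon2\sum_{i\ge0}\Gamma_v(i)\qquad\text{for all }v,
\]
together with the first $K$ terms of each profile as $b$-bit rationals. Then the $K^{O(K)}$ bounds of Theorems~\ref{thm:finite} and~\ref{thm:approx} remain valid. Their proofs use only~\eqref{eq:trunc}, the inequalities $\lambda(v)\le f_v(j)\le j\lambda(v)$, and the fact that $f_v$ is bounded and nondecreasing.

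\smallskip\noindent\textbf{Two-player games.}
Now let an adversary choose the outgoing edge at some nodes. The value is the supremum of the limit-average rewards that the robot can guarantee. For $\lambda=1$ and fixed rational $\gamma$, it can be approximated in time $|V|^{O(\log(1/\epsilon))}$ by storing the last $K$ nodes and solving a mean-payoff game~\cite{DGMPS,ZP}. Here the growth of the exponent cannot be avoided.

\begin{theorem}\label{thm:game}
Fix a rational $\gamma\in(0,1)$, and let $\lambda(v)=1$ and $\gamma(v)=\gamma$ for all $v$. Unless ETH fails, there is no computable function $\psi$ such that a $(1-\epsilon)$-approximation of the game value can be computed in time $\psi(\epsilon)|V|^{o(\log(1/\epsilon))}$. This holds even if the adversary owns a single node.
\end{theorem}

\begin{proof}
Unless ETH fails, the existence of a $k$-clique in an $n$-vertex graph $H$ cannot be decided in time $\psi'(k)n^{o(k)}$ for any computable $\psi'$~\cite{CHKX}. An \emph{item} is a pair $(i,x)$ with $i\in\Z[1,k]$ and $x\in V(H)$. Items $(i,x)$ and $(j,y)$ with $i\ne j$ form a \emph{bad pair} if $x=y$ or $xy\notin E(H)$. A $k$-clique exists exactly when one item can be selected for each $i$ without selecting a bad pair.

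We build a graded graph $D$ with junctions $z_0,\ldots,z_k$ and a padding path $w_1,\ldots,w_P,z_0$. Each item $(i,x)$ has a \emph{selection vertex}, which leads from $z_{i-1}$ to $z_i$, and a \emph{query vertex}, which leads to $w_1$. These two vertices have level $2$ and form a crossing. Each bad pair has a vertex of level $1$, which is entered from $z_k$ and leads to the query vertices of its two items.

Give $w_i$ level $i+2$. Set $\lin(z_0)=P+3$ and $\lin(z_i)=3$ for $i\ge1$. Set $\lout(z_i)=1$ for $i<k$ and $\lout(z_k)=0$. Then $L_0=4k+6$, and with $P=\lceil2L_0/(1-\gamma)\rceil$ the graph is padded for all sufficiently large $k$, independently of $n$. The game is played on $G(D)$ from $z_0^-$, and the adversary owns only $z_k^+$.

If there is a clique, the robot selects it in every round. It answers each bad pair with an item that it has not selected. All rounds are then full, and each node occurs at the same position in all rounds that contain it. Hence $\cav\le\gamma^L$.

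Suppose there is no clique. Whenever the current round reaches $z_k^+$ as the image of a path through $k$ selection vertices, the adversary chooses a bad pair among the selected items. Otherwise it moves arbitrarily. By Lemma~\ref{lem:cycles}, no round is full. Lemma~\ref{lem:rounds} then gives $\cav\ge(1+3L_0/L)\gamma^L$.

For large $k$, the choice $\epsilon=\gamma^{2L}$ separates the two cases. Since $\log(1/\epsilon)=\Theta(k)$ and $|V|=O(k^2n^2)$, the theorem follows.
\end{proof}

\section{Conclusion and Open Problems}

For a fixed discounting factor below $1$, limit-average robot routing can be approximated in time nearly linear in the graph. The dependence on the error is $(1/\epsilon)^{O(\log\log(1/\epsilon))}$, and under ETH the order of this exponent is optimal. Under the same hypothesis, one adversarial node forces the exponent of $|V|$ to grow with the accuracy.

Our lower bound uses the directions of the edges, so it leaves open whether undirected graphs admit a fully polynomial scheme for fixed $\gamma$. We also have not determined the best running time when $\epsilon$ is fixed and $\gamma$ tends to $1$, or the best possible dependence on $B$ in Theorem~\ref{thm:memory}.

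\appendix
\section{Proof of Lemma~\ref{lem:hash}}

The argument is that of~\cite{FKS}. Let $r=2K$. The family consists of the functions
\[
v\mapsto(av\bmod p)\bmod r^2,
\]
where $p$ is one of the first $\lceil r^2\log_2|V|\rceil+1$ primes and $a\in\Z[1,p-1]$. These primes are bounded by $\poly(K,\log|V|)$, which gives the size and time bounds.

Let $X\subseteq V$ with $|X|\le r$. The product of the positive pairwise differences in $X$ is at most $|V|^{r^2}$, so it has at most $r^2\log_2|V|$ prime divisors. Hence the elements of $X$ are distinct modulo one of our primes $p$.

Fix this prime and two distinct elements $x,y\in X$. If they collide under the multiplier $a$, then $a(x-y)\equiv\pm jr^2\pmod p$ for some integer $1\le j\le(p-1)/r^2$. This happens for at most $2(p-1)/r^2$ values of $a$. There are fewer than $r^2/2$ pairs, so some $a\in\Z[1,p-1]$ causes no collision. \qed

\end{document}
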